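\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{On the Block Markov Overhead of Binary Pairwise Collaborative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Pairwise Collaborative Network (PCN) a relay pair helps a source pair while carrying a private message of its own. The block Markov scheme proposed for this network delivers $B$ message blocks in $B+2$ transmission blocks. We determine, up to constant factors, how many extra blocks it takes to reach a corner of the capacity region in a family of PCNs with binary inputs. In this family the noise on the source link is the AND of two bits, one seen by each user of the relay pair, and the receiver of the relay pair transmits over an erasure link of any fixed capacity in $(1/2,1)$. We first find the corner at which the source pair has full rate. We then consider all codes with long blocks of equal length in which the relay users act only on what they received in earlier blocks. At that corner the least number of extra blocks is $\Theta(\log B+\min\{B^{1/3},B/\ell^2\})$, where $\ell$ is the number of blocks by which the private message is known in advance. The overhead is thus $\Theta(B^{1/3})$ when the private message arrives block by block, and it remains unbounded when the whole message is known at the start. The lower bound holds for arbitrary codebooks and decoders.
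\end{abstract}

\section{Introduction}
\label{sec:intro}
A user that relays for others has to listen before it can help. Cover and El Gamal \cite{cover} handled this delay by block Markov coding, in which the message is cut into $B$ blocks and an extra transmission block empties the pipeline. Astaneh, Gazor and Behroozi \cite{pcn} applied the method to the Pairwise Collaborative Network (PCN). There user 1 sends a message to user 4, and users 2 and 3, the relay pair, assist them while user 2 sends a private message to user 3. The scheme of \cite{pcn} uses $B+2$ transmission blocks for every $B$. Its rates can be raised by changing the codebooks and the decoding rules. We ask how far such changes can go, and how many extra blocks are needed to reach capacity.

Much of the work on relaying has improved the rates while keeping a rate loss of order $1/B$. Kramer, Gastpar and Gupta \cite{kgg} extended decode and forward and compress and forward to several relays. Tannious and Nosratinia \cite{tn} added private messages to the relay channel. Lim, Kim, El Gamal and Chung \cite{nnc} introduced noisy network coding, whose loss is also $O(1/B)$ once its auxiliary variables are fixed. For Gaussian interference channels with cooperation, Prabhakaran and Viswanath \cite{pv1,pv2} and Cardone, Tuninetti and Knopp \cite{ctk} obtained constant gap results, with no limit on the number of blocks.

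Our closest sources are of a different kind. Aleksic, Razaghi and Yu \cite{ary} solved a modulo-sum relay channel whose relay observes only the noise. We borrow this device and divide the noise between two relays. Ma and Ishwar \cite{mi} characterized the sum rate and the weighted sum rate of interactive computation by separately concave functionals, and found the sum rate for the AND of independent bits in closed form. Braverman, Garg, Pankratov and Weinstein \cite{bgpw} described the optimal AND protocol by random clocks and showed that the $r$-round information cost converges at the rate $\Theta(1/r^2)$. Dagan, Filmus, Hatami and Li \cite{dfhl} studied the saving that comes from allowing errors. Our two lemmas on a single pair of bits adapt these ideas. Those works treat inputs that are all present at the start. In the PCN the inputs arrive over time, unused link capacity is lost, and one link is shared with the private message.

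In this paper, we find the resulting overhead for the binary PCNs defined in Section~\ref{sec:mod}. Suppose that the blocks have equal length, that this length tends to infinity, and that user 2 knows its private message $\ell$ blocks in advance. At the corner of the capacity region where the source pair has full rate, the least number of extra blocks is, for large $B$, within constant factors of
\begin{equation}
\label{eq:g}
g(B,\ell)=\log B+\min\{B^{1/3},\,B/\ell^2\},
\end{equation}
where $B/0=\infty$. The constants depend only on the network. We know of no earlier result of this form for a relay network. Section~\ref{sec:ach} gives a scheme that attains (\ref{eq:g}) by using the private message as a buffer. Section~\ref{sec:conv} proves the matching lower bound and compares the result with \cite{pcn}. Section~\ref{sec:conc} concludes the paper.

\section{System Model}
\label{sec:mod}
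A PCN is a memoryless channel $p(y_2,y_3,y_4|x_1,x_2,x_3)$ with a message $W_1$ from user 1 to user 4 and a message $W_2$ from user 2 to user 3.

A \emph{$(B,k,\ell)$ code} uses $N=B+k$ blocks of $n$ channel uses each. The message $W_i$ consists of $B$ parts $W_{i,b}$ of $\lfloor nR_i\rfloor$ bits, all independent and uniform. The input of user 1 is any function of $W_1$. In block $b$, the input of user 2 is any function of its outputs in blocks $1,\dots,b-1$ and of the parts $W_{2,b'}$ with $b'\le b+\ell$. The input of user 3 is any function of its outputs in blocks $1,\dots,b-1$. Both messages are decoded after block $N$. We call $(R_1,R_2)$ \emph{$(B,k,\ell)$-achievable} if for every $\eta\in(0,1)$ there are such codes with rates $(1-\eta)(R_1,R_2)$ whose error probability vanishes as $n\to\infty$. The codes of \cite{pcn} are $(B,2,0)$ codes. For $\ell\ge B$ there is no restriction on the use of the messages.

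Fix $\theta\in(1/2,1)$. The \emph{binary PCN} has inputs in $\{0,1\}$ and outputs
\begin{equation}
\label{eq:ch}
Y_2=(S,V),\qquad Y_3=(T,X_2),\qquad Y_4=(X_1\oplus ST,\;X_2,\;V).
\end{equation}
Here $S$ and $T$ are uniform bits, and $V$ equals $X_3$ with probability $\theta$ and is an erasure otherwise. The two bits and the erasure event are independent and are drawn afresh at each use. We call the noiseless link leaving user 2 \emph{link 2}, and the erasure link leaving user 3 \emph{link 3}.

Logarithms are to base 2, $h$ is the binary entropy function, $x^+=\max\{x,0\}$, and $\E[X;\mathcal A]=\E[X1_{\mathcal A}]$. Underlined letters are sequences. The letters $c$ and $C$ denote positive constants that depend only on $\theta$ and may change from line to line.

We next define the corner point. Let
\[
u(s)=1-2^{-s},\qquad f(s)=\min\{1,\,1/(2u(s))\}.
\]
Let $\tau$ and $\tau'$ be independent with $\Pr(\tau>s)=\Pr(\tau'>s)=f(s)$. Each is infinite with probability $1/2$, and otherwise has a positive, continuous, exponentially decaying density on $(1,\infty)$. We have
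\begin{equation}
\label{eq:clock}
\E[\tau;\,s<\tau<\infty]=f(s)\,h\!\left(\frac1{2f(s)}\right),
\end{equation}
because both sides vanish as $s\to\infty$, have derivative $sf'(s)$ for $s>1$, and are constant for $s\le1$. In particular $\E[\tau;\tau<\infty]=1$. For $x>0$ put
\begin{align*}
\phi(x)&=\E[\tau';\,x\tau'<\tau]=\int_1^\infty t\,f(xt)\,|f'(t)|\,dt,\\
F(x)&=\E\big[\min\{\tau,x\tau'\};\,\min\{\tau,x\tau'\}<\infty\big]=\int_0^\infty\Big(f(s)f(s/x)-\frac14\Big)ds .
\end{align*}
The function $\phi$ is Lipschitz, since $f$ is, and it decreases strictly from $1$ to $1/2$. Differentiating the minimum in $x$ gives $F'=\phi$. Define $\lambda$ and $\rho\in(0,1/2)$ by
\begin{equation}
\label{eq:rho}
\phi(\lambda)=\theta,\qquad \rho=1-\phi(1/\lambda).
\end{equation}
The corner will be $(R_1,R_2)=(1,\rho)$. For example, $F(1)=1+\frac14\log e$ is the sum rate found in \cite{mi}, and $\theta=F(1)/2\approx0.680$ gives $\lambda=1$ and $\rho\approx0.320$. Write $\tau_2=\tau$, $\tau_3=\lambda\tau'$ and $s_*=\max\{1,\lambda\}$. Then
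\begin{equation}
\label{eq:F}
\E[\tau_2;\tau_2<\tau_3]=1-\rho,\qquad \E[\tau_3;\tau_3<\tau_2]=\lambda\theta,\qquad F(\lambda)=1-\rho+\lambda\theta .
\end{equation}

Finally, a \emph{protocol} for one pair $(S,T)$ consists of a variable $Z$ independent of $(S,T)$ and a finite sequence of \emph{moves} $U=(U_1,U_2,\dots)$, all finite valued. Each move has a fixed owner. A move $U_j$ of user 2 is independent of $T$ given $(S,Z,U^{j-1})$, and a move of user 3 is independent of $S$ given $(T,Z,U^{j-1})$. By induction, $S$ and $T$ are independent given $(Z,U^j)$. The posteriors $p_j=\Pr(S=1|Z,U^j)$ and $q_j=\Pr(T=1|Z,U^j)$ are martingales starting at $1/2$, and a move changes only the posterior of its owner's bit. The \emph{rate} of move $j$ is $I(S,T;U_j|Z,U^{j-1})$. The total rates of the two users in the first $j$ moves are
\[
J_2^{(j)}=I(S;U^j|Z)=1-\E h(p_j),\qquad J_3^{(j)}=I(T;U^j|Z)=1-\E h(q_j).
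\]
We omit the index $j$ for the complete protocol, and put $\Lambda=H(ST|Z,U)=\E h(pq)$.

\section{Collaboration via Pipelined Interaction}
\label{sec:ach}
In this section the relay users compute the noise $ST$ by a conversation that user 4 overhears. A longer conversation uses fewer bits but takes more blocks to finish. We prove that the following rates are achievable.

\begin{theorem}
\label{th:ach}
For the binary PCN with $\theta\in(1/2,1)$ there are constants $C$, $B_0$ and $k_0$ such that:
\begin{enumerate}
\item for all $B\ge B_0$ and $\ell\ge0$, the pair $(1,\rho)$ is $(B,k,\ell)$-achievable for some $k\le Cg(B,\ell)$;
\item for all $k\ge k_0$ and $B\ge1$, the pair $(1,\rho-C/k^2)$ is $(B,k,0)$-achievable.
\end{enumerate}
\end{theorem}

We use a weighted, discrete form of the protocol of \cite{mi,bgpw}. User 2 draws a clock with the law of $\tau_2$ that is infinite exactly when $S=1$. User 3 does the same with $\tau_3$ and $T$. Choose $\kappa>0$ such that both clock densities are at most $Ce^{-2\kappa s}$. For $r\ge1$ define $s_j$ by $e^{-\kappa s_j}=z_j=1-j/r$. The points $0=s_0<\dots<s_r=\infty$ divide $(0,\infty)$ into $r$ cells. In stage $j=1,\dots,r$ the users say in turn whether their clocks lie in cell $j$, and after the first ``yes'' all moves are empty. A ``yes'' shows that $ST=0$, and its absence shows that $ST=1$. In protocol $\mathcal P_r^+$ user 3 speaks first in each stage, and in $\mathcal P_r^-$ user 2 does.

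\begin{lemma}
\label{lem:prot}
The rates of $\mathcal P_r^\pm$ satisfy, for a constant $c_0>0$,
\[
J_2^\pm+\lambda J_3^\pm\le F(\lambda)+C/r^2,\qquad J_3^+\ge\theta+c_0/r,\qquad J_3^-\le\theta-c_0/r .
\]
In each stage the rate of user 3 in $\mathcal P_r^+$ is at least its rate in $\mathcal P_r^-$.
\end{lemma}

\begin{IEEEproof}
The right side of (\ref{eq:clock}) is the entropy of $S$ given whether $\tau_2>s$. The rate of the move of user 2 in stage $j$ is therefore $\E[\tau_2;\tau_2\in\text{cell }j]$ times the probability that $\tau_3$ lies in none of the cells on which user 3 has already reported. This equals $\E[\tau_2;\text{the move is a ``yes''}]$. In the same way a move of user 3 has rate $\lambda^{-1}\E[\tau_3;\text{the move is a ``yes''}]$. The last claim follows, since speaking first enlarges this event.

Let $\mathcal A$ be the event that both clocks are finite and lie in the same cell. Outside $\mathcal A$, any ``yes'' comes from the smaller clock. By (\ref{eq:F}),
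\begin{gather*}
J_2^\pm+\lambda J_3^\pm-F(\lambda)\le\E[|\tau_2-\tau_3|;\mathcal A],\\
\lambda(J_3^+-\theta)=\E[\tau_3;\mathcal A,\tau_2<\tau_3],\qquad
\lambda(\theta-J_3^-)=\E[\tau_3;\mathcal A,\tau_3<\tau_2].
\end{gather*}
A cell $j<r$ has width at most $2/(\kappa rz_{j-1})$ and has probability at most $Cz_{j-1}/r$ for each clock. It thus contributes at most $C/r^3$ to the first expectation. The last cell contributes at most $Ce^{-4\kappa s_{r-1}}=C/r^4$. This gives the first bound.

On $(s_*,s_*+1)$ both densities are at least $c$. The cells cut this interval into at most $r$ pieces, whose squared lengths sum to at least $1/r$. Hence each of the other two expectations is at least $c^2/(2r)$.
\end{IEEEproof}

For a pair $(S,T)$ observed in block $b$, user 3 sends its move of stage $j$ in block $b+2j$. User 2 sends its move in block $b+2j+1$ under $\mathcal P_r^+$ and in block $b+2j-1$ under $\mathcal P_r^-$. Every move then depends only on earlier blocks, and the largest delay is $2r+1$.

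For $|\epsilon|\le c_0/r$, let $\mathcal P_r(\epsilon)$ apply $\mathcal P_r^+$ to a fraction of the pairs and $\mathcal P_r^-$ to the rest, so that on average $J_3=\theta+\epsilon$. This fraction is affine in $\epsilon$ with slope at most $Cr$. By Lemma~\ref{lem:prot} and (\ref{eq:F}),
\begin{equation}
\label{eq:J2}
J_2\le1-\rho-\lambda\epsilon+C/r^2 .
\end{equation}
Moreover, the rates sent with delay $d$ are
\begin{equation}
\label{eq:prof}
v_r(d)+\epsilon\,e_r(d)\ \text{ on link 3},\qquad \text{at most }\ v'_r(d)+Cr|\epsilon|\,e'_r(d)\ \text{ on link 2}.
\end{equation}
Here $v_r$ and $v'_r$ are the rates of $\mathcal P_r(0)$, with sums $\theta$ and at most $1-\rho+C/r^2$. The vectors $e_r$ and $e'_r$ are probability vectors on $\{1,\dots,2r+1\}$ that do not depend on $\epsilon$.

\emph{Random Codebook Construction:}

We use the strong functional representation lemma \cite{sfrl}: for finite valued $(X,Y)$ there is a variable $Q$ independent of $X$ such that $Y$ is a function of $(X,Q)$ and $H(Y|Q)\le I(X;Y)+\log(I(X;Y)+1)+4$.
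\begin{enumerate}
\item Divide the pairs of a block that run the same protocol $\mathcal P_r^\pm$ into groups of a fixed size $M$.
\item For each group, each move and each value of the earlier moves, apply the lemma with $X$ the owner's $M$ bits and $Y$ the $M$ values of the move. Draw an independent $Q$, known to all users, and take a Shannon code for $Y$ given $Q$. The move then has exactly the prescribed law. Its expected length exceeds $M$ times its rate by at most $\log(M+1)+5$.
\item In each block, protect link 3 by an erasure code of rate slightly below $\theta$.
\end{enumerate}
The \emph{load} of a link in a block is the total rate scheduled there, in units of $n$ bits. It suffices to give a schedule with loads at most $1$ on link 2 and at most $\theta$ on link 3. Indeed, let the source use only a fraction $1-\eta$ of the positions of each block, run the protocols on those positions, and scale the private rate by $1-\eta$. All loads shrink by this factor. For large fixed $M$, the law of large numbers over the independent groups shows that all descriptions fit with probability tending to one as $n\to\infty$. Rounding costs $o(n)$ positions.

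\emph{Encoding:}

User 1 sends $W_{1,b}$ uncoded in block $b\le B$. For part 2 of the theorem, all pairs of these blocks run $\mathcal P_r(0)$ with $r=\lfloor(k-1)/2\rfloor$. The loads are at most $\theta$ on link 3 and $1-\rho+C/r^2$ on link 2, and $W_{2,b}$ takes the rest of link 2 in block $b$. For part 1 we let the number of stages rise slowly and then fall slowly.
\begin{enumerate}
\item \emph{Phases.} Let $A$ and $r_0$ be large integers, fixed in step 2. Let $r_{\max}=2^Ir_0$ with $I\ge1$ and $2Ar_{\max}^2\le B$. Divide blocks $1,\dots,B$ into rising phases of scales $r=r_0,2r_0,\dots,r_{\max}/2$, a central phase of scale $r_{\max}$, and falling phases of scales $r_{\max}/2,\dots,r_0$. A rising or falling phase of scale $r$ has $Ar^2$ blocks. The central phase has the remaining blocks, of which there are at least $Ar_{\max}^2$.

Define probability vectors $(\pi_r(b))_r$ for $0\le b\le B$. At $b=0$ all mass is on $r_0$. During a rising phase of scale $r$ the mass moves linearly from $r$ to $2r$. It stays on $r_{\max}$ in the central phase, and moves linearly from $2r$ to $r$ in a falling phase of scale $r$. Put
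\[
\mu(b)=\sum_r\pi_r(b)\sum_d d\,v_r(d),\qquad \epsilon(b)=\mu(b)-\mu(b-1).
\]
Then $0\le\mu(b)\le2r_{\max}$ and $\mu(0)=\mu(B)$. On a phase of scale $r$, $\epsilon(b)$ is constant with $|\epsilon(b)|\le4/(Ar)$, and on the central phase it is zero. A fraction $\pi_r(b)$ of the pairs of block $b$ runs $\mathcal P_r(\epsilon(b))$. These protocols exist if $A\ge8/c_0$.

\item \emph{Loads.} For $A\ge20$ the conversations begun in a phase end within the next phase, and all of them end by block $B'=B+4r_0+1$. Count blocks $B+1,\dots,B'$ with the last phase and set $\pi(t)=\pi(B)$ there. By (\ref{eq:prof}), the load of link 3 in block $t$ is
\[
L_3(t)=\sum_{r'}\ \sum_{d:\,1\le t-d\le B}\pi_{r'}(t-d)\big[v_{r'}(d)+\epsilon(t-d)e_{r'}(d)\big].
\]
If $t$ lies in a phase of scale $r$, at most three values of $r'$ contribute, all in $[r/2,4r]$. For their terms $d\le8r+1$ and
\[
|\pi_{r'}(t-d)-\pi_{r'}(t)|+|\epsilon(t-d)|\le C/(Ar).
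\]
Applying this to both links gives
\[
L_3(t)\le\theta+C/(Ar),\qquad L_2(t)\le1-\rho+C/r_0^2+C/A,
\]
with $C$ independent of $A$ and $r_0$. We now fix $A$ and $r_0$ so that $L_2(t)\le1$.

Suppose in addition that $t\le B$ and that $t$ is not among the first $8r+1$ blocks of its phase. Then all terms come from this phase, so $\epsilon(t-d)=\epsilon$ and $\pi_{r'}(t-d)=\pi_{r'}(t)-d\dot\pi_{r'}$, with slopes $|\dot\pi_{r'}|\le1/(Ar^2)$. By definition $\sum_{r'}\dot\pi_{r'}\sum_dd\,v_{r'}(d)=\epsilon$. The first order terms therefore cancel:
\[
L_3(t)=\theta-\epsilon\sum_{r'}\dot\pi_{r'}\sum_dd\,e_{r'}(d)\le\theta+C/r^2 .
\]
In the central phase this load equals $\theta$.

\item \emph{Removing the overload.} From block $b$ set aside, evenly across its protocols, the fraction $\max_t(1-\theta/L_3(t))^+$ of the pairs. The maximum is over the blocks $t$ in which these pairs use link 3. The load of link 3 is now at most $\theta$ in every block. In a phase of scale $r$ the fraction set aside is at most $C/r$ for the $O(r)$ blocks near its ends. For the other blocks it is at most $C/r^2$, or zero in the central phase. Each of the $2I+1$ phases thus sets aside at most $Cn$ pairs. The two users send their bits of these pairs in full, in $O(\log B)$ blocks after block $B'$.

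\item \emph{The private message.} Summing the last term of (\ref{eq:J2}) over all blocks gives at most
\[
E=C(\log B+B/r_{\max}^2).
\]
For $0\le t\le B$, the moves sent after block $t$ belong to blocks after $t'=(t-2r_{\max}-1)^+$. By (\ref{eq:J2}) their total load on link 2 is at most
\[
(1-\rho)(B-t')-\lambda\big(\mu(B)-\mu(t')\big)+E .
\]
This equals $(1-\rho)B+E$ for $t=0$. For every $t$ it is at most $(1-\rho)(B-t)+C_1r_{\max}+E$, where $C_1=3+2\lambda$. Append
\[
k_1=\big\lceil E+(C_1r_{\max}-\rho\ell)^+\big\rceil
\]
further blocks. The spare capacity of link 2 is then at least $\rho B$ in total, and at least $\rho(B-t-\ell)$ after block $t$.

User 2 fills the spare capacity with private bits as early as it may. If it fills every block, the total shows that all of $W_2$ is sent. Otherwise let $t$ be the last block that it does not fill. All parts with index at most $t+\ell$ have been sent by then, and any remaining parts fit into the later blocks.

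\item \emph{Choice of $r_{\max}$.} Let $m=\min\{\max\{\ell,B^{1/3}\},B^{1/2}\}$. Take the largest $r_{\max}=2^Ir_0$ that does not exceed $m\cdot\min\{\rho/C_1,(2A)^{-1/2}\}$. For $B\ge B_0$ we have $I\ge1$. If $\ell\ge B^{1/3}$, then $C_1r_{\max}\le\rho\ell$ and $B/r_{\max}^2\le C(1+B/\ell^2)$. Otherwise $r_{\max}$ and $B/r_{\max}^2$ are both $O(B^{1/3})$. In either case the number of extra blocks, $k_1+O(\log B)$, is at most $Cg(B,\ell)$.
\end{enumerate}

\emph{Decoding:}
\begin{enumerate}
\item After each block, users 2 and 4 decode the erasure code and users 3 and 4 read link 2. All three then know every move made so far.
\item User 3 reads $W_2$ from the remaining positions of link 2.
\item At the end user 4 knows $ST$ at every position used by the source, and removes it from $X_1\oplus ST$.
\end{enumerate}
An error requires a failure of an erasure code or a description that does not fit. The average error probability therefore vanishes, and some fixed choice of the variables $Q$ does as well as the average. This proves Theorem~\ref{th:ach}.

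\section{Limits of Block Markov Codes in Binary PCNs}
\label{sec:conv}
In this section we show that neither the rate $\rho$ nor the order of the overhead in Theorem~\ref{th:ach} can be improved.

\begin{theorem}
\label{th:conv}
For the binary PCN with $\theta\in(1/2,1)$ there are constants $K,c>0$ such that:
\begin{enumerate}
\item every pair in the capacity region satisfies $R_1\le1$ and $KR_1+R_2\le K+\rho$;
\item if $0\le\delta\le1$ and $(1-\delta)(1,\rho)$ is $(B,k,\ell)$-achievable, then
\[
1+k+\delta B\ge c\,g(B+k,\ell).
\]
\end{enumerate}
\end{theorem}

We begin with a single pair. A nearly optimal protocol cannot put much more than $\theta$ on link 3, and after a small number of moves each user still has a fixed amount left to say.

\begin{lemma}
\label{lem:conv}
There are constants $K,C,\gamma>0$ such that every protocol satisfies
\[
D:=J_2+\lambda J_3+K\Lambda-F(\lambda)\ge0
\]
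and, for every $j\ge0$ up to the number of moves,
\begin{gather}
J_3\le\theta+C\sqrt D,\label{eq:stab}\\
J_2^{(j)}\le1-\rho-\gamma+Cj\sqrt D,\qquad J_3^{(j)}\le\theta-\gamma+Cj\sqrt D.\label{eq:slow}
\end{gather}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: an identity.} Let $a_s(p)=\min\{1,p/u(s)\}\ge p$. Splitting the integral at $s=-\log(1-p)$ gives
\begin{equation}
\label{eq:h}
h(p)=\int_0^\infty(a_s(p)-p)\,ds .
\end{equation}
Fix $x\in(0,\lambda]$ and write $a=a_s(p)$, $a'=a_{s/x}(q)$ and $G_s(p,q)=(1-a)(1-a')$. By (\ref{eq:h}),
\[
h(p)+xh(q)=\int_0^\infty(aa'-pq)\,ds+\int_0^\infty\big[(1-p)(1-q)-G_s(p,q)\big]ds,
\]
and both integrands are nonnegative. Subtract the expectation of this identity at the final posteriors from its value at $(\frac12,\frac12)$. Since $\E(1-p)(1-q)=\frac14$, and $G_s(\frac12,\frac12)=0$ for $s\le1$, we obtain
\begin{equation}
\label{eq:id}
J_2+xJ_3=F(x)-\E\Psi(p,q)+\Delta,
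\end{equation}
where
\[
\Psi=\int_0^\infty(aa'-pq)\,ds-\int_0^1G_s\,ds,\qquad
\Delta=\int_1^\infty\big[\E G_s(p,q)-G_s(\tfrac12,\tfrac12)\big]ds .
\]
The function $G_s$ is convex in each argument, and a move changes only one argument. Hence $G_s(p_j,q_j)$ is a submartingale and $\Delta\ge0$.

\emph{Step 2: $\Psi(p,q)\le Kh(pq)$.} Choose $\eta_0\in(0,1/2)$ with $(1+\lambda)h(\eta_0)+2\eta_0\le1$. Choose $K$ such that
\[
u(s/K)\le u(s/s_*)^2\ \text{ for }s\ge1,\qquad u(s/K)\le\eta_0u(s/s_*)\ \text{ for }s\le1 .
\]
This is possible because $-s^{-1}\log(1-u(s/s_*)^2)$ on $[1,\infty)$ and $-s^{-1}\log(1-\eta_0u(s/s_*))$ on $(0,1]$ are positive and continuous, with positive limits at the open ends. Both $u(s)$ and $u(s/x)$ are at least $u(s/s_*)$, so $aa'\le a_{s/K}(pq)$ for $s\ge1$.

If $\max\{p,q\}>\eta_0$, the same bound holds for $s\le1$, because
\[
aa'\le\frac{\min\{p,q\}}{u(s/s_*)}\le\frac{pq}{\eta_0u(s/s_*)} .
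\]
If $\max\{p,q\}\le\eta_0$, the range $s\le1$ contributes to $\Psi$ the amount
\[
\int_0^1(a+a'-1-pq)\,ds\le h(p)+p+xh(q)+q-1\le0 .
\]
In both cases $\Psi\le\int_0^\infty(a_{s/K}(pq)-pq)\,ds=Kh(pq)$. Thus (\ref{eq:id}) gives, with the same $K$ for all $x\in(0,\lambda]$,
\begin{equation}
\label{eq:wt}
J_2+xJ_3+K\Lambda\ge F(x)+\Delta .
\end{equation}
At $x=\lambda$ this says $D\ge\Delta\ge0$.

\emph{Step 3: proof of (\ref{eq:stab}).} Since $F'=\phi$ is Lipschitz and $\phi(\lambda)=\theta$, we have $F(\lambda-\epsilon)\ge F(\lambda)-\epsilon\theta-C\epsilon^2$ for $0<\epsilon<\lambda$. So (\ref{eq:wt}) at $x=\lambda-\epsilon$ gives $\epsilon(J_3-\theta)\le D+C\epsilon^2$. If $0<D<\lambda^2$ take $\epsilon=\sqrt D$, and if $D=0$ let $\epsilon\to0$. If $D\ge\lambda^2$ use $J_3\le1$.

\emph{Step 4: proof of (\ref{eq:slow}).} Take $x=\lambda$ and define
\[
\xi_j=\min\Big\{s_*+1,\ \max_{0\le i\le j}\max\{-\log(1-p_i),\,-\lambda\log(1-q_i)\}\Big\},
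\]
so that $\xi_0=s_*$. Suppose that move $i$ belongs to user 3, and condition on the past. For $\xi_{i-1}<s<s_*+1$ we have $p_{i-1}\le u(\xi_{i-1})$ and $q_{i-1}\le u(s/\lambda)$. By the martingale property, the expected increase of $G_s$ in this move is
\[
\Big(1-\frac{p_{i-1}}{u(s)}\Big)\,\E\Big(\frac{q_i}{u(s/\lambda)}-1\Big)^+\ \ge\ c\,(s-\xi_{i-1})\,\E(\xi_i-s)^+ .
\]
The inequality holds because $\xi_i>s$ forces $q_i\ge u(\xi_i/\lambda)$, and because $u(s)$ and $u(s/\lambda)$ have derivatives bounded away from zero on $[s_*,s_*+1]$. The same bound holds for a move of user 2. For all other $s$ the expected increase is nonnegative. Integrating over $s$, summing over the moves and using Jensen's inequality, we get for $j\ge1$
\[
D\ge\Delta\ge c\sum_{i=1}^j\E(\xi_i-\xi_{i-1})^3\ge\frac c{j^2}\big(\E[\xi_j-s_*]\big)^3 .
\]

Put $u_*=u(s_*)$. Then $(p_j-u_*)^+\le C(\xi_j-s_*)$, since either $p_j\le u(\xi_j)$ or $\xi_j-s_*=1$. The concave function $h$ lies above its linear interpolation at $0,u_*,1$, so $h(p)\ge p\,h(u_*)/u_*-C(p-u_*)^+$. Using $\E p_j=1/2$ and (\ref{eq:clock}),
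\[
J_2^{(j)}\le1-\frac{h(u_*)}{2u_*}+C(j^2D)^{1/3}=\E[\tau_2;\tau_2\le s_*]+C(j^2D)^{1/3}.
\]
The same argument with $u(s_*/\lambda)$ gives
\[
J_3^{(j)}\le\lambda^{-1}\E[\tau_3;\tau_3\le s_*]+C(j^2D)^{1/3}.
\]
One of the two clocks exceeds $s_*$ almost surely, so a clock that is at most $s_*$ is the smaller one. Each clock also has positive probability of being the smaller one while exceeding $s_*$. By (\ref{eq:F}), the two leading terms are therefore at most $1-\rho-2\gamma$ and $\theta-2\gamma$ for some $\gamma>0$. Finally, $Cy^{2/3}\le\gamma+C'y$ for all $y\ge0$ and a suitable $C'$. Taking $y=j\sqrt D$ gives (\ref{eq:slow}).
\end{IEEEproof}

We now prove Theorem~\ref{th:conv}. We extract from a code one protocol for each channel use, and then count what the links have carried by the end of each block.

\emph{From Codes to Protocols:}

Let $\Omega$ be the whole erasure pattern, and let $\Pi_L=(\underline X_{2,1},\underline V_1,\dots,\underline X_{2,L},\underline V_L)$ be the link outputs in the first $L$ blocks. Given $\Omega$ and the earlier entries of this list, each $\underline X_{2,b}$ is a function of $(W_2,\underline S)$ and each $\underline V_b$ is a function of $\underline T$. By induction,
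\begin{equation}
\label{eq:rect}
(W_2,\underline S)\text{ and }\underline T\text{ are independent given $\Omega$ and any prefix of }\Pi_N .
\end{equation}
For a channel use $i$ in block $b$ put $Z_i=(\Omega,W_2,S^{i-1},T^{i-1})$. This variable is independent of $(S_i,T_i)$, and it determines $\Pi_b$. The independence in (\ref{eq:rect}) survives conditioning on $Z_i$. Hence $Z_i$ and the moves $\underline X_{2,b+1},\underline V_{b+1},\dots,\underline X_{2,N},\underline V_N$ form a protocol for $(S_i,T_i)$.

Denote the quantities of this protocol by $\Lambda_i$ and $D_i$, and put $J_{2,i}(L)=I(S_i;\Pi_L|Z_i)$ and $J_{3,i}(L)=I(T_i;\Pi_L|Z_i)$. These two vanish for $L\le b$. For $L>b$ they are the rates of the first $2(L-b)$ moves. The chain rule and (\ref{eq:rect}) give
\begin{align*}
\alpha(L)&:=I(W_2,\underline S;\Pi_L|\Omega)=I(W_2;\Pi_L|\Omega)+\sum_iJ_{2,i}(L),\\
\beta(L)&:=I(\underline T;\Pi_L|\Omega)=\sum_iJ_{3,i}(L).
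\end{align*}
Again by (\ref{eq:rect}), $\underline V_b$ adds nothing to $\alpha$ and $\underline X_{2,b}$ adds nothing to $\beta$. In one block, $\alpha$ thus grows by at most $n$ and $\beta$ by at most $H(\underline V_b|\Omega)\le n\theta$. So $nL-\alpha(L)$ and $n\theta L-\beta(L)$ are nonnegative and nondecreasing in $L$.

The noise sequence $(S_iT_i)_i$ and $\Pi_N$ are jointly independent of $W_1$, so
\[
I(W_1;\underline Y_4)\le nN-H\big((S_iT_i)_i\,|\,\Pi_N\big)\le nN-\sum_i\Lambda_i .
\]
Also $I(W_2;\underline Y_3)\le I(W_2;\underline T,\Pi_N|\Omega)=I(W_2;\Pi_N|\Omega)$ by (\ref{eq:rect}). Insert these bounds into $\alpha(N)+\lambda\beta(N)$, and use the definition of $D_i$ and the relation $F(\lambda)+\rho=1+\lambda\theta$. For every $L\le N$ we find
\begin{equation}
\label{eq:main}
\sum_iD_i+[nL-\alpha(L)]+\lambda[n\theta L-\beta(L)]\le nN(K+\rho)-KI(W_1;\underline Y_4)-I(W_2;\underline Y_3).
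\end{equation}

We have not yet used the division of the messages into parts. Hence (\ref{eq:main}) holds, with $n=1$, for every code of length $N$ whatever. Its left side is nonnegative, so Fano's inequality gives $KR_1+R_2\le K+\rho$. The bound $I(W_1;\underline Y_4)\le nN$ gives $R_1\le1$. This proves part 1.

\emph{Counting over Windows:}

For part 2 let $\sigma=1+(K+\rho)(k+\delta B)$. By Fano's inequality we can choose a code, with $\eta$ small and $n$ large, for which the right side of (\ref{eq:main}) is at most $n\sigma$. Let $d_b$ be the square root of the average of $D_i$ over block $b$, and let $\Gamma_L=\sum_{b\le L}d_b$. The first $L$ blocks depend on at most $L+\ell$ parts of $W_2$, so $I(W_2;\Pi_L|\Omega)\le n\rho(L+\ell)$. Now (\ref{eq:main}) yields
\begin{gather}
\sum_{b=1}^Nd_b^2\le\sigma,\label{eq:sum}\\
\frac1n\sum_i\big(J_{2,i}(L)+\lambda J_{3,i}(L)\big)\ge F(\lambda)L-\sigma-\ell,\qquad
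\frac1n\sum_iJ_{3,i}(L)\ge\theta L-\frac\sigma\lambda .\label{eq:busy}
\end{gather}

Consider a window $\mathcal W=\{L-r+1,\dots,L\}$ with $1\le r\le L\le N$. For the pairs observed before the window we use $J_2+\lambda J_3\le F(\lambda)+D$ and (\ref{eq:stab}). The pairs observed in the window have had fewer than $2r$ moves by the end of block $L$, so (\ref{eq:slow}) applies to them. Later pairs contribute nothing. The average of $\sqrt{D_i}$ over block $b$ is at most $d_b$. Comparing these upper bounds with (\ref{eq:busy}) gives
\begin{align}
\gamma r&\le C(\sigma+\ell)+Cr\sum_{b\in\mathcal W}d_b,\label{eq:w1}\\
\gamma r&\le C(\sigma+\Gamma_L)+Cr\sum_{b\in\mathcal W}d_b .\label{eq:w2}
\end{align}

First take $r=\lceil2C(\sigma+\ell)/\gamma\rceil$ in (\ref{eq:w1}). Every window of this length has $\sum_{\mathcal W}d_b\ge c$, and so $\sum_{\mathcal W}d_b^2\ge c^2/r$. If $r\le N$ there are at least $N/(2r)$ disjoint windows, and (\ref{eq:sum}) gives $\sigma r^2\ge cN$. If $r>N$ this inequality is immediate, since $\sigma\ge1$. Therefore $\sigma(\sigma+\ell)^2\ge cN$, which implies
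\begin{equation}
\label{eq:poly}
\sigma\ge c\min\{N^{1/3},\,N/\ell^2\}.
\end{equation}

Next fix $m\le N$ and take $r=\lceil2C(\sigma+\Gamma_m)/\gamma\rceil$ in (\ref{eq:w2}). Every window of this length inside $\{1,\dots,m\}$ has $\sum_{\mathcal W}d_b\ge c$. Thus either $r>m$ or $\Gamma_m\ge cm/(2r)$. In both cases $(\sigma+\Gamma_m)^2\ge c_2m$ for a constant $c_2>0$. For $m\ge m_0=\lceil4\sigma^2/c_2\rceil$ it follows that $\Gamma_m^2\ge c_2m/4$. Hardy's inequality \cite{hlp} states that $\sum_m(\Gamma_m/m)^2\le4\sum_bd_b^2$ for any nonnegative sequence $(d_b)$ with partial sums $\Gamma_m$. With (\ref{eq:sum}) it gives
\[
\frac{c_2}4\sum_{m=m_0}^N\frac1m\le4\sigma .
\]
Hence $\ln N\le\ln m_0+16\sigma/c_2\le C\sigma$, and this also holds if $m_0>N$. Together with (\ref{eq:poly}) we have $\sigma\ge c\,g(N,\ell)$. This completes the proof of Theorem~\ref{th:conv}.

\emph{Comparison:}

The two theorems show that $(1,\rho)$ is a corner of the capacity region, and that for large $B$ the least overhead there is $\Theta(g(B,\ell))$, uniformly in $\ell$. There are three regimes:
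\[
k=\begin{cases}
\Theta(B^{1/3}), & \ell\le B^{1/3},\\
\Theta(B/\ell^2), & B^{1/3}\le\ell\le\sqrt{B/\log B},\\
\Theta(\log B), & \ell\ge\sqrt{B/\log B}.
\end{cases}
\]
Lowering the rates in place of adding blocks does not change these orders. A code with rates $(1-\delta)(1,\rho)$ delivers the fraction $1-(k+\delta B)/N$ of the corner per channel use, and Theorem~\ref{th:conv} bounds $k+\delta B$ itself.

In the network (\ref{eq:ch}) neither relay user hears user 1, so the region of \cite{pcn} has $R_1=0$. Direct transmission gives $R_1=1-h(1/4)\approx0.189$, while collaboration gives $R_1=1$. Now allow any codebooks and decoders, but keep the format of \cite{pcn}: the same rates and the same $k$ for every $B$, with $\ell=0$. Taking $B=\lceil(2(k+1)/c)^3\rceil$ in Theorem~\ref{th:conv} gives $\delta\ge(k+1)/B$. With part 2 of Theorem~\ref{th:ach}, this shows that the best such scheme attains the fraction $1-\Theta(1/k^2)$ of the corner.

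Finally, a code with $N$ equal blocks and both messages known at the start is an $(N,0,N)$ code. For large $N$ its relative loss at the corner is at least $c(\log N)/N$. So no scheme with equal blocks that comes within $O(1/N)$ of its limiting rates can have $(1,\rho)$ as its limit.

\section{Conclusion}
\label{sec:conc}
We have studied a one-parameter family of binary PCNs in which the relay pair computes the noise of the source link while carrying its private message. We found the largest private rate compatible with the full source rate. For codes with long blocks of equal length, we determined up to constant factors the number of extra blocks needed at this point. The two extra blocks of \cite{pcn} must be replaced by $\Theta(B^{1/3})$. Advance knowledge of the private message lowers this to $\Theta(\log B)$, and no further. Our results do not cover blocks of unequal length or the other boundary points of the capacity region, and we do not know whether a Gaussian PCN can require an unbounded overhead.

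\end{document}
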